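# The integrality gap of time-indexed formulations for weighted squared deviation and general cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the integrality gap of the time-indexed formulation for non-preemptive min-sum scheduling without release dates, deadlines or precedence constraints. Let $W$ be the total weight and $P$ the largest processing time. For one machine and the objective $\sum_j w_j(C_j-d_j)^2$, with arbitrary positive weights and arbitrary due dates, we compute in polynomial time a schedule that exceeds the linear programming bound by at most $WP^2/4$. The constant $1/4$ cannot be lowered, even with only two distinct due dates. We then consider $n$ jobs on unrelated machines with continuous job-dependent costs whose tails are monotone. The gap is at most a constant times the sum of the second-order moduli of smoothness of the costs at scale $O(P\log 2n)$. On identical machines the logarithm disappears for weighted tardiness, weighted absolute deviation and weighted squared deviation.

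*Keywords:* Scheduling; JIT; Time-indexed formulation; Integrality gap; Additive approximation

## 1. Introduction

We study a set $\mathcal J=\{1,\dots,n\}$ of jobs to be processed on one machine, without preemption or overlap and not before time 0. Job $j$ has an integer processing time $p_j\ge1$, a rational weight $w_j>0$ and an integer due date $d_j\ge0$. Idle time is allowed, and a schedule with completion times $C_j$ costs $\sum_j w_j(C_j-d_j)^2$. We write $P=\max_j p_j$ and $W=\sum_j w_j$. When all due dates coincide, this is the weighted mean squared deviation problem (WMSDP) of Pereira and Vásquez (2017). It contains the weighted completion time variance problem of Merten and Muller (1972).

Pereira and Vásquez solve instances with up to 300 jobs through a time-indexed formulation. Their models have up to millions of variables, yet the search trees average about a hundred nodes or fewer. The strength of this formulation has been observed on many problems since Sousa and Wolsey (1992). For nonlinear costs, however, little has been proved about it. We show that its error is of second order: it is controlled by the curvature of the costs, however steep they are.

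*Contributions of this work.* Let $z_{IP}$ and $z_{LP}$ be the optimal values of the formulation and of its linear relaxation.

(1) We determine the worst-case additive gap of the problem above. A schedule of cost at most $z_{LP}+WP^2/4$ can be found in time polynomial in the binary input, and no smaller constant is valid (Theorem 1). The error in the weighted *mean* squared deviation is thus at most $P^2/4$, whatever the number of jobs, the weights and the due dates. An additive guarantee is the appropriate kind, because with distinct due dates every constant ratio is NP-hard to achieve. For the WMSDP, the relative gap is $O(n^{-2})$ whenever a constant fraction of the jobs have length $\Omega(P)$ and weight $\Omega(W/n)$.

(2) We extend the bound to unrelated machines and to continuous costs $f_j(C_j)$ with monotone tails, convex or not (Theorem 2). If $f_j'$ is $\kappa_j$-Lipschitz, the gap is $O(P^2\log^2(2n)\sum_j\kappa_j)$. On any number of identical machines, the gap is $O(WP^2)$ for weighted squared deviation, and $O(WP)$ for weighted tardiness and weighted absolute deviation.

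*Related work.* The closest guarantee we know is due to Federgruen and Mosheiov (1996). They treat unweighted convex costs about a common unrestrictive due date on identical machines, and obtain a relative error $O(n^{-2})$ under assumptions on the processing times. Completion time variance minimization is NP-hard (Kubiak, 1993) and has approximation schemes for agreeable weights (Cai, 1995; Woeginger, 1999). For arbitrary weights, Nessah and Chu (2010) and Nasini and Nessah (2025) give lower bounds that are assessed computationally. We know of no earlier second-order guarantee for arbitrary weights or distinct due dates.

Worst-case analyses of time-indexed relaxations have concentrated on weighted completion time, see Li (2020). For general non-decreasing costs on one machine, constant ratios are known (Cheung, Mestre, Shmoys, & Verschae, 2017; Armbruster, Rohwedder, & Wiese, 2025). These results are incomparable with ours and do not cover earliness. Additive errors measured in $P$ have been studied for load balancing by Buchem, Rohwedder, Vredeveld, and Wiese (2021).

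Several of our tools come from earlier work. Lower bounds that split jobs into unit pieces are used by Sourd and Kedad-Sidhoum (2003), Bülbül, Kaminsky, and Yano (2007) and, for quadratic costs, Vilà and Pereira (2013). Pan and Shi (2007) relate them to the time-indexed bound, and Sourd (2004) treats the continuous version through its dual. Our greedy choices adapt the selection rule of Traub, Vargas Koch, and Zenklusen (2024) for non-interleaving partitions. Lemma 4 is an iterated rounding in the manner of Karmarkar and Karp (1982) and Bansal and Kulkarni (2015). Such roundings control how far the jobs move, which by itself gives only a first-order bound. Our main work is to show that the first-order terms cancel.

*Outline of the paper.* Section 2 describes optimal split schedules, and Section 3 relates them to the time-indexed formulation. Section 4 proves the single machine result. Section 5 treats general costs and parallel machines, and Section 6 concludes.

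## 2. Structural and dominance properties

Write $[a:b]$ for the set of integers from $a$ to $b$. Let $\rho_j=w_j/p_j$, and number the jobs so that $\rho_1\le\dots\le\rho_n$.

### 2.1. Structural properties

The first property lowers the bound $2W$ in Property 7 of Pereira and Vásquez (2017) and extends it to distinct due dates.

**Property 1.** *Any schedule can be turned into one with integer starting times at an extra cost of at most $W/4$.*

**Proof.** Draw one number $U$ uniformly from $[0,1)$ and replace every starting time $S_j$ by $\lfloor S_j+U\rfloor$. Processing times are integers, so the schedule stays feasible. Each completion time keeps its mean and has variance at most $1/4$. The expected cost therefore grows by at most $W/4$. There are at most $n+1$ outcomes, and we take the best. □

Fix an integer horizon $T\ge\sum_j p_j$, and let *slot* $t\in[1:T]$ be the period $[t-1,t]$. Idle time is represented by a job 0 with $p_0=T-\sum_{j\ge1}p_j$ and $\rho_0=0$. Define $q_0=0$ and

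$$q_j(t)=\rho_j\left[\Big(t-d_j+\frac{p_j-1}{2}\Big)^2-\frac{p_j^2-1}{12}\right],\qquad j\in\mathcal J .$$

Since $p$ consecutive integers have variance $(p^2-1)/12$,

$$\sum_{t\in[C-p_j+1:C]}q_j(t)=w_j(C-d_j)^2. \tag{1}$$

A *split schedule* is a partition of the slots into sets $A_0,\dots,A_n$ with $|A_j|=p_j$. Its cost is $\sum_j\sum_{t\in A_j}q_j(t)$, and $z_S$ denotes the minimum cost. If $A_1,\dots,A_n$ are intervals, it is an ordinary schedule, and by (1) the two costs agree.

### 2.2. Dominance properties

Lemma 3 of Pereira and Vásquez (2017) shows that two adjacent jobs have at most one breakpoint at which their preferred order changes. For split schedules there is a global counterpart. Call a split schedule *nested* if, for all $0\le\ell<j$, no slot of $A_\ell$ lies between two slots of $A_j$.

**Property 2.** *A nested optimal split schedule exists and can be computed in polynomial time.*

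**Proof.** Let $Q$ be a common denominator of all values $q_j(t)$, and put $\tilde q_j(t)=q_j(t)+\eta jt^2$ with $\eta=1/(2QnT^3)$. This changes the cost of any split schedule by less than $1/Q$. A split schedule that is optimal for $\tilde q$ is therefore optimal for $q$.

For $\ell<j$, the function $G=\tilde q_j-\tilde q_\ell$ is strictly convex. Suppose that $a<b<c$, with $a,c\in A_j$ and $b\in A_\ell$. Then $G(b)<\max\{G(a),G(c)\}$, so exchanging $b$ with $a$ or with $c$ lowers the cost. Hence every optimum for $\tilde q$ is nested.

Finding such an optimum is a transportation problem, whose dual maximizes

$$\psi(u)=\sum_{j=0}^n p_ju_j+\sum_{t=1}^T\min_{0\le j\le n}\big(\tilde q_j(t)-u_j\big).$$

For rational $u$, any two of the functions $\tilde q_j-u_j$ meet at most twice. By binary search we can thus divide $[1:T]$ into $O(n^2)$ intervals on which the set of minimizers is constant. Summing in closed form gives $\psi(u)$ and an affine piece of $\psi$ that is active at $u$. All pieces have polynomial encoding length. By the equivalence of separation and optimization (Grötschel, Lovász, & Schrijver, 1988, Theorem 6.4.9), an exact maximizer $u$ can be found in polynomial time.

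By complementary slackness, a split schedule is optimal exactly when it gives every slot to a minimizer for this $u$. A maximum flow between the jobs and the $O(n^2)$ intervals finds one. □

Fix a nested optimal split schedule. The *span* $I_j$ of a job $j\ge1$ is the smallest interval containing $A_j$. The *holes* of $j$ are the maximal intervals of $I_j\setminus A_j$.

Holes contain no idle slots. Moreover, if $1\le j<k$, then $I_k$ avoids $A_j$, so $I_k$ is either disjoint from $I_j$ or contained in a hole of $j$. Let $H(k)$ be the smallest hole containing $I_k$, and let $o(k)<k$ be the job that owns it. If there is no such hole, put $H(k)=R$, a special symbol, and $o(k)=0$. Each hole $H$ is partitioned by the spans of the jobs $k$ with $H(k)=H$. In particular, there are fewer than $n$ holes.

The spans that contain a given slot form a chain. Telescoping along these chains gives, for any functions $g_j$ with $g_0=0$,

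$$\sum_j\sum_{t\in A_j}g_j(t)=\sum_{k\in\mathcal J}\sum_{t\in I_k}\big(g_k(t)-g_{o(k)}(t)\big). \tag{2}$$

We now move the holes. Give each hole $H$ an integer *shift* $s_H$, and put $s_R=0$. Translate each hole $H$ by $s_H$ and each span $I_k$ by $s_{H(k)}$.

Suppose that job $j$ has holes $H_1,\dots,H_r$, from left to right, and that $a_l$ of its slots precede $H_l$. Then $1\le a_1<\dots<a_r\le p_j-1$. The shifts are *admissible* if, for every job $j$, the numbers $a_l'=a_l+s_{H_l}-s_{H(j)}$ satisfy

$$0\le a_1'\le\dots\le a_r'\le p_j. \tag{3}$$

In that case the translated holes are disjoint subintervals of the translated span. Giving the rest of that span to $j$ defines a new split schedule, in which $a_l'$ slots of $j$ precede the $l$-th translated hole.

**Lemma 1.** *There are numbers $\mu_H\ge0$ and $\gamma_H\in[-\frac12,\frac12]$, with $\sum_H\mu_H\le W$, such that any admissible shifts produce a split schedule of cost*

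$$z_S+\sum_H\mu_H\big((s_H-\gamma_H)^2-\gamma_H^2\big). \tag{4}$$

**Proof.** Admissible shifts preserve the inclusions that define the chains, so (2) also holds with the translated intervals. The new cost is therefore

$$\sum_k\sum_{t\in I_k}(q_k-q_{o(k)})(t+s_{H(k)})=z_S+\sum_H(\mu_Hs_H^2+\lambda_Hs_H)$$

for some constants $\lambda_H$, where

$$\mu_H=\sum_{k:\,H(k)=H}(\rho_k-\rho_{o(k)})\,|I_k|\ge0 .$$

Applying (2) to the constant functions $g_j=\rho_j$ gives $\mu_R+\sum_H\mu_H=W$, and $\mu_R\ge0$.

Now set $s_H=\pm1$ for one hole and all other shifts to 0. For the owner of $H$, one number $a_l$ changes by one. For a job $k$ with $H(k)=H$, all numbers $a_l$ change by one in the same direction. Thus (3) holds, and optimality gives $\mu_H\pm\lambda_H\ge0$. We can then write $\lambda_H=-2\mu_H\gamma_H$ with $|\gamma_H|\le1/2$, which yields (4). □

## 3. Mathematical formulation

We state the formulation for $m$ machines and costs $f_j(C_j)$. Job $j$ takes an integer time $p_{ij}\in[1:P]$ on each machine $i$ for which it is eligible. For $t\in[0:T-p_{ij}]$, the variable $x_{ijt}$ indicates that $j$ starts on $i$ at time $t$.

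$$\text{minimize}\quad\sum_{i,j,t}f_j(t+p_{ij})\,x_{ijt} \tag{5}$$

$$\sum_{i,t}x_{ijt}=1\qquad\forall j\in\mathcal J \tag{6}$$

$$\sum_j\sum_{t'\in[t-p_{ij}:t-1]}x_{ijt'}\le1\qquad\forall i,\ \forall t\in[1:T] \tag{7}$$

The values $z_{IP}$ and $z_{LP}$ correspond to $x\in\{0,1\}$ and to $x\ge0$, respectively.

Unless stated otherwise, $T=d_{\max}+nP$, where $d_{\max}$ is the largest due date. Idle time after $d_{\max}$ can always be removed without increasing the cost, so this horizon loses nothing.

### 3.1. Properties of the linear relaxation

**Property 3.** *For one machine, $f_j(C)=w_j(C-d_j)^2$ and any $T\ge\sum_jp_j$, we have $z_S\le z_{LP}$.*

**Proof.** Given a fractional solution $x$, assign to job $j$ the fraction $\sum_{t'\in[t-p_j:t-1]}x_{1jt'}$ of slot $t$, and leave the rest idle. This is a feasible solution of the transportation problem, and by (1) it has the same cost as $x$. The transportation polytope is integral. □

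Fractional solutions can be built by averaging several machine sequences in which a job may be repeated or omitted, provided that each job appears once on average. This is the parallel machine interpretation in Section 3.1 of Pereira and Vásquez (2017). We use it to construct worst-case instances.

## 4. Resolution of the single machine problem

**Theorem 1.** *Consider one machine and the objective $\sum_jw_j(C_j-d_j)^2$.*

*(a) For every horizon $T\ge\sum_jp_j$, a schedule with integer starting times and cost at most $z_{LP}+WP^2/4$ can be computed in polynomial time.*

*(b) The supremum of $(z_{IP}-z_{LP})/(WP^2)$ over all instances equals $1/4$. This remains true for instances with two distinct due dates.*

### 4.1. Rounding procedure

**Proof of Theorem 1(a).** Start from the split schedule of Property 2. We choose admissible shifts that make every job contiguous and satisfy

$$|s_H-\gamma_H|\le P/2\quad\text{for every hole } H. \tag{8}$$

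Treat the jobs in increasing order of index. When job $j$ is reached, the shift $s=s_{H(j)}$ is already fixed, and $|s|\le(P+1)/2$ by (8). For the holes $H_1,\dots,H_r$ of $j$, put

$$v_l=s-a_l-\gamma_{H_l}.$$

The sequence $v_l$ is non-increasing, because $a_{l+1}\ge a_l+1$ and $|\gamma_H|\le1/2$. Since $1\le a_l\le p_j-1$, we also have

$$v_l\le P/2\qquad\text{and}\qquad v_l+p_j\ge-P/2.$$

Let $c$ be the number of indices with $v_l\ge-P/2$, and set

$$s_{H_l}=\begin{cases}s-a_l&\text{if } l\le c,\\ s+p_j-a_l&\text{if } l>c.\end{cases}$$

For $l\le c$, we have $s_{H_l}-\gamma_{H_l}=v_l\in[-P/2,P/2]$. For $l>c$, we have $s_{H_l}-\gamma_{H_l}=v_l+p_j\in[-P/2,P/2)$. Hence (8) holds.

Furthermore, $a_l'=0$ for $l\le c$ and $a_l'=p_j$ for $l>c$. So (3) holds, and job $j$ occupies consecutive slots.

By Lemma 1 and Property 3, the resulting schedule costs at most $z_S+WP^2/4\le z_{LP}+WP^2/4$. All the quantities involved are sums of polynomials over intervals, and can be computed in polynomial time. □

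### 4.2. Worst-case instances

**Proof of Theorem 1(b).** Part (a) gives the upper bound. For the lower bound, let $P$ be an even perfect square, and put $N=P/2$ and $L=P^2-N$. For a large integer $M$, consider the following jobs.

| Jobs | Number | Length | Weight | Due date |
|---|---|---|---|---|
| short | $N$ | $P-1$ | $a=P^{-5/2}$ | $0$ |
| long | $N$ | $P$ | $a$ | $0$ |
| pivot | $1$ | $1$ | $1$ | $P^2+1$ |
| filler | $M$ | $P$ | $b=P/M^2$ | $0$ |

The short and long jobs have total length $L$. Define

$$\Lambda_1=a(P-1)^2\sum_{k=1}^Pk^2,\qquad\Lambda_2=b\sum_{k=1}^M(L+1+kP)^2 .$$

In what follows, $O(1)$ and $o(1)$ refer to $M\to\infty$ with $P$ fixed.

*The relaxation.* Average two sequences that start at 0 and have no idle time. The first contains every short job twice, one filler, the pivot, and the remaining fillers. The second contains every long job twice, the pivot, and all fillers.

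The pivot is on time in both. The $k$-th filler completes by $L+1+kP-N$ in the first sequence, and at $L+1+kP+N$ in the second. Hence

$$z_{LP}\le\Lambda_1+a\,\frac{2P-1}{2}\sum_{k=1}^Pk^2+\Lambda_2+bMN^2\le\Lambda_1+\Lambda_2+P^{3/2}+o(1). \tag{9}$$

*The fillers in an optimal schedule.* Take an optimal schedule with integer starting times. Let $Z$ be the last completion time of a non-filler. Let $K$ be the number of fillers, and $\iota$ the amount of idle time, before $Z$. Then $Z=L+1+KP+\iota$.

For $k>K$, the $k$-th filler completes no earlier than $L+1+kP+\iota$. The first $K$ terms of $\Lambda_2$ sum to at most $bMZ^2$. The fillers therefore cost at least

$$\Lambda_2-\frac{PZ^2}{M}+2b\iota P\sum_{k=K+1}^Mk .$$

If $Z\ge P^2+1$, the job completing at $Z$ costs at least $a(Z-P^2-1)^2$. On the other hand, scheduling all fillers last shows that $z_{IP}\le\Lambda_2+O(1)$. It follows that $Z=O(1)$, and so $K$ and $\iota$ are also $O(1)$. Thus the fillers cost at least $\Lambda_2+\iota P^2-o(1)$.

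*The other jobs.* Among the $P$ short and long jobs, the $k$-th completes no earlier than $k(P-1)$. Together they cost at least $\Lambda_1$. If $\iota\ge1$, or if the pivot deviates by at least $N$, then $z_{IP}\ge\Lambda_1+\Lambda_2+N^2-o(1)$.

Otherwise, let $r\in[0:N]$ be the number of short jobs after the pivot. With no idle time, the deviation of the pivot is congruent to $r-N$ modulo $P$. Its absolute value is below $N$, so it equals $r-N$. The pivot then completes after time $P(P-1)$.

The last $r$ of the short and long jobs follow the pivot. For $i\in[1:r]$, the $(P-r+i)$-th of them therefore completes no earlier than $(P+i)(P-1)$. This adds to $\Lambda_1$ at least

$$a(P-1)^2\sum_{i=1}^r\big[(P+i)^2-(P-r+i)^2\big]\ge\kappa r^2,\qquad\text{where }\kappa=2aP(P-1)^2 .$$

Since $(N-r)^2+\kappa r^2\ge N^2\kappa/(1+\kappa)$, in every case

$$z_{IP}\ge\Lambda_1+\Lambda_2+\frac{P^2}{4}\cdot\frac{\kappa}{1+\kappa}-o(1). \tag{10}$$

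Finally, $W=1+P^{-3/2}+o(1)$, and $\kappa\to\infty$ as $P\to\infty$. Subtract (9) from (10), let $M\to\infty$, and then let $P\to\infty$. □

The order $WP^2$ is needed even with a common due date. Take $d=0$, sixteen jobs of unit length and unit weight, and one job of length 16 and weight 11. The cost is concave in the position of the long job and equals 12760 at both ends, so $z_{IP}=12760$.

Now average two sequences: the long job followed by 15 unit jobs, and 17 unit jobs followed by the long job. This gives $z_{LP}\le(11736+13764)/2=12750$. The gap exceeds $WP^2/700$, and it still does after all lengths are multiplied by any positive integer.

### 4.3. Consequences and limits

**Corollary 1.** *(a) The schedule of Theorem 1 is within $W(P^2+1)/4$ of the optimum over real starting times. In particular, the weighted variance $\frac1W\sum_jw_j(C_j-\bar C)^2$, where $\bar C$ is the weighted mean completion time, can be minimized in polynomial time to within $(P^2+1)/4$.*

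*(b) In a WMSDP instance, suppose that $k\ge2$ jobs have $p_j\ge\theta P$ and $w_j\ge\theta W/n$ for some $\theta>0$. Then*

$$\frac{z_{IP}-z_{LP}}{z_{IP}}\le\frac{3n}{\theta^3k(k^2-1)} .$$

**Proof.** The first claim in (a) follows from Property 1. For the variance, take the common due date $d=\sum_jp_j$. Any sequence can then be started so that $\bar C=d$. Conversely, the variance of a schedule is at most its weighted mean squared deviation from $d$.

For (b), the completion times of the $k$ jobs are at least $\theta P$ apart. Their squared deviations from any point thus sum to at least $\theta^2P^2k(k^2-1)/12$. Multiply by $\theta W/n$ and apply Theorem 1(a). □

For the random instances of Pereira and Vásquez (2017), fix the distributions of lengths and weights. By the law of large numbers, (b) applies with a constant $\theta$ and $k\ge\theta n$, with probability tending to one. The relative gap is then $O(n^{-2})$.

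The next property shows that the form of our guarantee is unavoidable. The reduction uses standard blocking jobs; see Müller-Hannemann and Sonnikow (2009) for related results.

**Property 4.** *Fix $c\ge1$ and $\delta>0$. With distinct due dates, it is NP-hard to find a schedule within a factor $c$ of the optimum. It is also NP-hard to find one within an additive error $cWP^{2-\delta}$.*

**Proof.** Take a Partition instance with $k$ positive integers of sum $2B$, and an integer $K$ with $K^2>2ck(2B+1)^2$. Each integer becomes a job of that length, with weight 1 and due date 0. Add two jobs of weight $4K^2$. One has length 1 and due date $B+1$. The other has length $K$ and due date $2B+1+K$.

A partition gives a schedule of cost below $K^2/(2c)$. Conversely, in a schedule of cost below $K^2$, both added jobs deviate by less than $1/2$, and no job follows the second. The remaining jobs lie in two intervals shorter than $B+1$, and hence form a partition.

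For the additive claim, multiply all lengths and due dates by an integer $\lambda$ with $\lambda^\delta>2cW$. Both cost thresholds grow by the factor $\lambda^2$, while the permitted error is below $\lambda^2K^2/2$. □

## 5. Resolution for general costs and parallel machines

We return to model (5)–(7). Assume that each $f_j:\mathbb R\to\mathbb R$ is continuous, non-increasing on $(-\infty,d_j^-]$ and non-decreasing on $[d_j^+,\infty)$, for integers $0\le d_j^-\le d_j^+$. Nothing is assumed between these two points. Put $d_{\max}=\max_jd_j^+$, and define

$$\omega_j(h)=\sup_{t\in\mathbb R,\ 0\le s\le h}|f_j(t+s)-2f_j(t)+f_j(t-s)|,\qquad\Omega(h)=\sum_j\omega_j(h).$$

**Theorem 2.** *The inequality $z_{IP}\le z_{LP}+14\,\Omega(h)$ holds in each of the following cases.*

*(a) The machines are unrelated, and $h=6P\lceil1+\log_{4/3}n\rceil$.*

*(b) The machines are identical, $h=2P$, and $f_j(C)=w_j\varphi(C-d_j)$, where*

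$$\varphi(t)=\alpha\max\{-t,0\}^\nu+\beta\max\{t,0\}^\nu$$

*for common rational $\alpha,\beta\ge0$ and $\nu\in\{1,2\}$.*

*If the costs at half-integers are rational and computable in polynomial time, a schedule meeting the bound can be found in time polynomial in the input length, $m$ and $\max_j(d_j^+-d_j^-)/P$.*

If $f_j'$ is $\kappa_j$-Lipschitz, then $\omega_j(h)\le\kappa_jh^2$. This covers quadratic earliness and tardiness with two unrelated weights per job. In case (b), the gap is at most $28(\alpha+\beta)WP$ for $\nu=1$, and at most $112\max\{\alpha,\beta\}WP^2$ for $\nu=2$.

Throughout this section, $h\ge2P$ is an integer, and we abbreviate $\omega_j=\omega_j(h)$ and $\Omega=\Omega(h)$.

### 5.1. A relaxation on a grid

A *cell* is a pair $(i,k)$ of a machine and an integer $k\ge0$. Its capacity is $h_0=h/2$ if $k=0$, and $h_k=h$ otherwise. Put $c_{ijk}=f_j(kh+p_{ij}/2)$, and consider the *grid program*

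$$\min\Big\{\sum_{i,j,k}c_{ijk}y_{ijk}\ :\ \sum_{i,k}y_{ijk}=1\ \ \forall j,\quad\sum_jp_{ij}y_{ijk}\le h_k\ \ \forall(i,k),\quad y\ge0\Big\}.$$

For job $j$, we retain only the indices $k$ with $d_j^-/h-n-2\le k\le d_j^+/h+n+2$. The program is feasible, because the jobs can be placed in distinct cells.

Let $y$ be an optimal solution, of value $z_G$. Let $u_j$ and $\pi_{ik}\ge0$ be optimal dual variables, with $\pi_{ik}=0$ for cells that do not occur. Then

$$z_G=\sum_ju_j-\sum_{i,k}h_k\pi_{ik},\qquad g_{ijk}:=c_{ijk}+p_{ij}\pi_{ik}-u_j\ge0 . \tag{11}$$

Moreover, $g_{ijk}=0$ if $y_{ijk}>0$, and $\pi_{ik}=0$ if cell $(i,k)$ is not full.

The inequality in (11) also holds for the omitted indices. At most $n$ cells are full, since the total load is at most $nP$ and $h_k\ge P$. If $k$ is omitted, there are $n+1$ retained indices $k'$ on the same monotone part of $f_j$ with $c_{ijk'}\le c_{ijk}$. One of them has $\pi_{ik'}=0$, and so $u_j\le c_{ijk'}\le c_{ijk}$.

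Let $c_{ij}(t)$, $\pi_i(t)$ and $g_{ij}(t)$, for $t\ge0$, be the piecewise linear functions that take the values $c_{ijk}$, $\pi_{ik}$ and $g_{ijk}$ at $t=kh$. Note that $\int_0^\infty\pi_i=\sum_kh_k\pi_{ik}$.

**Lemma 2.** *Let $S\ge0$, $p=p_{ij}$ and $I=[S,S+p]$. Then*

$$\Big|f_j(S+p)-\Big(u_j-\int_I\pi_i+\frac1p\int_Ig_{ij}\Big)\Big|\le\frac32\,\omega_j .$$

*Consequently, $z_G\le z_{LP}+\frac32\Omega$.*

**Proof.** The term in parentheses is the average of $c_{ij}$ over $I$. Put $f(t)=f_j(t+p/2)$. Pairing points that are symmetric about the midpoint of $I$ shows that the average of $f$ over $I$ differs from $f_j(S+p)$ by at most $\omega_j/2$.

Next we show that $|f-c_{ij}|\le\omega_j$, by the usual argument for Whitney's inequality. On a grid interval, $\chi=f-c_{ij}$ vanishes at both ends and has the same second differences as $f$. Let $t$ maximize $|\chi|$ there, and let $t_0$ be the nearer end. Then

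$$2|\chi(t)|\le\omega_j+|\chi(2t-t_0)|\le\omega_j+|\chi(t)| .$$

This proves the first claim.

Since $g_{ij}\ge0$, we obtain $f_j(S+p)\ge u_j-\int_I\pi_i-\frac32\omega_j$. Multiply by $x_{ijS}$, sum, and use (6), (7) and (11). □

### 5.2. From an assignment to a schedule

Let $\hat y$ be an integral assignment of each job to a cell with $y_{ijk}>0$. Call it *balanced* if

$$e_{ik}:=\sum_{l\le k}\sum_jp_{ij}(\hat y_{ijl}-y_{ijl})\quad\text{satisfies}\quad|e_{ik}|\le h/2\qquad\forall(i,k).$$

**Lemma 3.** *A balanced assignment yields a feasible solution of (5)–(7) of cost at most $z_{LP}+14\,\Omega$.*

**Proof.** Put $b_{i,-1}=0$, $b_{ik}=(k+\frac12)h+e_{ik}$ and $B_{ik}=[b_{i,k-1},b_{ik}]$. The length of $B_{ik}$ equals the load of the cell under $\hat y$ plus its unused capacity under $y$. Process the jobs assigned to the cell consecutively in $B_{ik}$.

By balance, $B_{ik}\subseteq[(k-1)h,(k+1)h]$. Also, $B_{ik}$ contains idle time only if the cell is not full, in which case $\pi_{ik}=0$.

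Define

$$\delta_{i0}=\pi_{i1}-\pi_{i0},\qquad\delta_{ik}=\pi_{i,k+1}-2\pi_{ik}+\pi_{i,k-1}\quad(k\ge1).$$

As $\pi$ has finite support, $\sum_k\delta_{ik}=0$. We claim that, for $t\in B_{ik}$,

$$\pi_{ik}=0\ \Longrightarrow\ 0\le\pi_i(t)\le\delta_{ik}, \tag{12}$$

$$y_{ijk}>0\ \Longrightarrow\ 0\le g_{ij}(t)\le2\omega_j+p_{ij}\delta_{ik}. \tag{13}$$

A non-negative interpolant that vanishes at $kh$ is bounded on $B_{ik}$ by the sum of its values at the adjacent grid points. This gives (12). For $k\ge1$ it also gives (13), because

$$g_{ij,k+1}+g_{ij,k-1}=(c_{ij,k+1}-2c_{ijk}+c_{ij,k-1})+p_{ij}\delta_{ik}.$$

For $k=0$, we have $g_{ij1}=c_{ij1}-c_{ij0}+p_{ij}\delta_{i0}$. Extend the definition of $c_{ijk}$ to negative $k$. Since $f_j$ is non-increasing on $(-\infty,0]$, we have $c_{ij,-1}-c_{ij,-2}\le0$. Adding two second differences gives $c_{ij1}-c_{ij0}\le2\omega_j$, which completes the proof of (13).

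Now apply Lemma 2 to every job, and add and subtract the integral of $\pi_i$ over the idle time. Write $\delta^+$ and $\delta^-$ for positive and negative parts. By (11)–(13), the schedule costs at most

$$z_G+\frac32\Omega+2\Omega+\sum_{i,k}|B_{ik}|\,\delta_{ik}\ \le\ z_G+\frac72\Omega+2h\sum_{i,k}\delta_{ik}^+ .$$

The last sum equals $\sum_{i,k}\delta_{ik}^-$. If $\delta_{ik}<0$, then $\pi_{ik}>0$, so the cell is full. By (13), every job with $y_{ijk}>0$ satisfies $p_{ij}\delta_{ik}^-\le2\omega_j$. Therefore

$$\frac h2\,\delta_{ik}^-\le\sum_jy_{ijk}\,p_{ij}\,\delta_{ik}^-\le2\sum_jy_{ijk}\,\omega_j .$$

Summing over the cells gives $h\sum_{i,k}\delta_{ik}^-\le4\Omega$. The cost is thus at most $z_G+\frac{23}{2}\Omega\le z_{LP}+13\,\Omega$.

Finally, round the starting times as in Property 1. In expectation, this replaces $f_j$ by its linear interpolant at the integers. By the argument in Lemma 2, the cost grows by at most $\Omega$. Removing idle time after $d_{\max}$ brings the schedule within the horizon. □

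### 5.3. Balanced assignments

**Lemma 4.** *In case (a) of Theorem 2, a basic optimal solution $y$ has a balanced assignment, and one can be found in polynomial time.*

**Proof.** At most $n$ cells are full, so $y$ has at most $2n$ positive variables. We proceed in rounds. Let $V$ be the current number of fractional variables, and fix all the other variables.

At most $V/2$ job equations involve fractional variables. On each machine, sort the fractional variables by $k$ and form consecutive groups of four, leaving at most three ungrouped at the end. Require every group to keep its current load. These are at most $V/4$ further equations.

Move to a vertex of the polytope defined by these equations and the bounds $0\le y\le1$. At most $3V/4$ variables remain fractional.

The fractional variables of a machine with index at most $k$ consist of whole groups and at most three others. One round thus changes each cumulative load by at most $3P$. After $\lceil1+\log_{4/3}n\rceil$ rounds we have $V<2$, and hence $V=0$. The total change is at most $h/2$. □

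**Lemma 5.** *In case (b) of Theorem 2, an optimal solution $y$ and a balanced assignment for it can be found in polynomial time.*

**Proof.** Merge the machines into one, with variables $y_{jk}$, costs $c_{jk}$ and capacities $mh_k$. An optimum of the merged program gives an optimum $y_{ijk}=y_{jk}/m$ of the grid program.

*A nested optimum.* Replace $\alpha$, $\beta$ and $\rho_j$ by $\alpha+\eta$, $\beta+\eta$ and $\rho_j+j\eta$. For a sufficiently small $\eta>0$ of polynomial encoding length, an optimal vertex of the perturbed program is also optimal for the original one. Take such a vertex. For the rest of this step, we use the perturbed data.

For $\ell<j$, put $\tau_j=d_j-p_j/2$ and

$$G(t)=\rho_j\varphi(t-\tau_j)-\rho_\ell\varphi(t-\tau_\ell),\qquad\text{so that}\qquad G(kh)=\frac{c_{jk}}{p_j}-\frac{c_{\ell k}}{p_\ell}.$$

The function $G$ first strictly decreases and then strictly increases. For $\nu=1$, its slope is negative before $\tau_j$ and positive after it. For $\nu=2$, the derivative $\varphi'$ is strictly increasing and positively homogeneous. Thus $G'(t)$ has the sign of the increasing function $\rho_j(t-\tau_j)-\rho_\ell(t-\tau_\ell)$.

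The dual inequalities in (11) hold for the merged program by the same argument. They show that $G(kh)\le u_j/p_j-u_\ell/p_\ell$ on the support of $j$, and that the reverse inequality holds on the support of $\ell$. Hence no index in the support of $\ell$ lies strictly between two indices in the support of $j$.

*Rounding.* Round the jobs in increasing order of index. We keep every cumulative load error $e_k$ of the merged machine in $[-P/2,P/2]$.

Let job $j$ have support $k_1<\dots<k_r$, and let $a_l$ be its load on $k_1,\dots,k_l$. If $r=1$, there is nothing to do. Otherwise, by nestedness, the current error has a constant value $e$ for $k_1\le k<k_r$.

Let $c$ be the first $l<r$ with $e-a_l<-P/2$, or $c=r$ if there is none. Assign $j$ to $k_c$. For $k_l\le k<k_{l+1}$, the error becomes $e-a_l$ if $l<c$, and $e+p_j-a_l$ if $l\ge c$. Both values lie in $[-P/2,P/2]$, and no other error changes.

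*Machines.* Take the jobs in order of their chosen indices, and give each to a least loaded machine. The loads always differ by at most $P$, so each is within $P(1-1/m)$ of their average. Therefore

$$|e_{ik}|\le P\Big(1-\frac1m\Big)+\frac{P}{2m}\le P=\frac h2. \qquad □$$

Theorem 2 follows from Lemmas 3–5. The grid program has $O\big(mn(n+\max_j(d_j^+-d_j^-)/P)\big)$ variables, which gives the stated running time.

## 6. Conclusions

The additive error of the time-indexed relaxation is governed by the curvature of the costs and the length of the longest job. For weighted squared deviation on one machine, its worst case is exactly $WP^2/4$, and a polynomial algorithm attains this bound. Since that worst case is positive for quadratic costs, second differences in Theorem 2 cannot be replaced by differences of higher order. These results account for the quality of the bounds observed in computations, although they do not bound the size of a search tree.

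Three questions remain open. First, for a common due date we have only placed the best constant between $1/700$ and $1/4$. Second, Theorem 1(b) concerns the relaxation, and does not exclude a polynomial algorithm with error $\varepsilon WP^2$ for every fixed $\varepsilon>0$. Third, we do not know whether the logarithm in Theorem 2(a) is necessary. By Lemma 3, it would disappear if cumulative loads could always be rounded with two-sided error $O(P)$, a question akin to the rounding of unsplittable flows (Traub et al., 2024; Bérczi, Liu, Reis, & Tarnawski, 2026).
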